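\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{result}{Result}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\def\xb{{\bf x}}
\def\zb{{\bf z}}
\def\E{{\rm E}}
\def\eps{\varepsilon}
\def\lambdab{\boldsymbol{\lambda}}
\def\mub{\boldsymbol{\mu}}
\def\gammab{\boldsymbol{\gamma}}
\DeclareMathOperator{\sgn}{sign}

\title{The Worst-Case Bias of Calibration for Nonresponse\\ and the Number of Totals Needed to Reduce It}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Calibrating a logistic response model requires only the totals of the $v$ auxiliary variables, and gives a consistent estimator if either this model or a linear superpopulation model holds. We study how far this protection can be improved when nonrespondents are seen only through totals. The variable of interest lies in $[0,1]$, the auxiliary variables are bounded, and units respond independently. There are three main results. 1) If both models are wrong but the inverse response probabilities lie in $[L,H]$, where $1<L<H$, the asymptotic error for the mean is at most $\eps^*=(\sqrt H-\sqrt L)/(\sqrt H+\sqrt L)$, and this is sharp. 2) For binary auxiliary variables and large $v$, an estimator that is consistent under the logistic model needs $v^{c\log v/\log\log v}$ totals to guarantee any given error $\eps<\eps^*$. The totals may be those of any rational-valued functions of the auxiliary variables fixed in advance. The bound holds even if the only alternative is a bounded logit model with known bounds and coefficients of $\ell_1$ norm at most $v$, which on its own needs only $v$ totals. 3) Against this alternative, the exponent has the right order: margins of order $C_\eps\log v/\log\log v$ reduce the error to any given $\eps>0$.
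\end{abstract}

\section{Introduction}

Surveys usually compensate for nonrespondents by reweighting the respondents, and the weights rest on a model for the probability of responding. One way to fit this model is calibration: its parameters are chosen so that the reweighted respondents reproduce the totals of some auxiliary variables (Folsom, 1991; Deville and S\"arndal, 1992; Lundstr\"om and S\"arndal, 1999). Hasler (2022) studies the resulting Nonresponse Weighting Adjusted (NWA) estimator for the logistic model, with totals taken at the population level or at the sample level. That paper shows that the estimator is \emph{doubly robust}, meaning consistent if either the response model or a linear superpopulation model is correct; see also Kott and Liao (2012) and Zhao and Percival (2017). It also points out that calibration, unlike maximum likelihood, needs no individual information on the nonrespondents.

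Double robustness says nothing about the case in which both models fail. Haziza and Lesage (2016) show that choosing a calibration function amounts to choosing a response model, and that a wrong choice can cause bias. Tan (2020) relates the calibration loss to the relative error of the fitted probabilities. Aronow and Lee (2013) and B\"ucker (2026) give sharp identified sets for a mean when the ratio of any two selection probabilities is bounded. If the auxiliary variables are observed for every sampled unit, one can protect against several response models at once (Han and Wang, 2013). If only totals are available, the natural remedy is to use more of them (Chang and Kott, 2008), for instance margins of higher order (Ben-Michael et al., 2021). To our knowledge, neither the exact worst-case bias of logistic calibration nor the number of totals needed to reduce it has been determined.

In this paper we address both questions. Suppose that the inverse response probabilities lie between $L$ and $H$. We show that the worst asymptotic error of logistic calibration for a proportion is
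\begin{equation}\label{eq:star}
\eps^*=\frac{\sqrt H-\sqrt L}{\sqrt H+\sqrt L}.
\end{equation}
We then consider all estimators that are consistent under the logistic model. We allow them additional totals, fixed in advance, and tell them the exact form of the only alternative, a single-index model whose calibration function has bounds $L$ and $H$. With $v$ binary auxiliary variables and alternative coefficients of $\ell_1$ norm at most $v$, the number of totals needed to guarantee error $\eps$ under the alternative is, for large $v$,
\[
v\quad\text{if }\eps\ge\eps^*,\qquad\qquad
v^{\Theta(\log v/\log\log v)}\quad\text{if }0<\eps<\eps^*.
\]
In this setting, no polynomial number of totals improves on the guarantee of ordinary calibration by a fixed amount.

The closest mathematical work concerns sign-rank. Building on Forster (2002) and Razborov and Sherstov (2010), Bun et al.\ (2019) show that a space of functions representing the sign of every intersection of two majorities on $v$ bits has dimension $v^{\Omega(\log v)}$. Bun and Juvekar (2026) obtain an exponential bound for general halfspaces. These bounds do not answer our question, because a positive bias allows wrong signs wherever the two response models nearly agree. Indeed, our upper bound is smaller than both. We borrow from this literature Forster's normalization and the selection of one variable from each of many blocks. The exponent comes from two new arguments. The lower bound uses the area of the amoeba of a polynomial (Passare and Rullg{\aa}rd, 2004). The upper bound uses a chain of polynomials of the type introduced by Newman (1964) and applied to halfspaces by Beigel et al.\ (1995).

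Section~\ref{sec:framework} gives notation and assumptions, and Section~\ref{sec:estimation} defines the estimators. Section~\ref{sec:bias} treats the bias of calibration and Section~\ref{sec:totals} the number of totals. Section~\ref{sec:discussion} discusses the scope of the results. All proofs are in the Appendix.

\section{Framework}\label{sec:framework}

Unit $i$ of a population $U$ of size $N$ has an auxiliary vector $\xb_i\in\mathbb R^v$, with first coordinate 1, and a value $y_i$. We wish to estimate $Y=\sum_{i\in U}y_i$. A sample $S$ of size $n$ is drawn with inclusion probabilities $\pi_i$ and $\pi_{ij}$. A sampled unit responds with probability $p_i$, and $S_r$ is the set of respondents. We write $w_i=1/p_i$ and $t_+=\max(t,0)$.

We consider sequences of populations, not necessarily nested, in which $N\to\infty$ and $v$ is fixed. A sequence is \emph{regular} if the following conditions hold.
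\begin{itemize}
\item[(D1)] $n/N\to\pi^*\in(0,1)$, and the $\pi_i$ are bounded away from 0.
\item[(D2)] $\max_{i\ne j}|\pi_{ij}-\pi_i\pi_j|=O(n^{-1})$.
\item[(R1)] Given $S$, units respond independently.
\item[(R2)] The $p_i$ are bounded away from 0 and 1.
\item[(P1)] The $\xb_i$ are bounded, $N^{-1}\sum_{i\in U}\xb_i\xb_i^\top\to{\bf T}$, and every $\xb_i$ lies in the column space of ${\bf T}$.
\item[(P2)] $0\le y_i\le1$ for all $i$.
\end{itemize}
The last part of (P1) says that ${\bf T}$ is invertible once redundant auxiliary variables are dropped. The constants $1<L<H<\infty$ are fixed throughout, and $\eps^*$ is given by \eqref{eq:star}.

\section{Estimation}\label{sec:estimation}

Let $F(t)=1+e^t$. Up to the sign of the parameter, the logistic response model is
\begin{itemize}
\item[(M1)] $w_i=F(\xb_i^\top\lambdab)$ for some fixed $\lambdab\in\mathbb R^v$.
\end{itemize}
The calibration estimator is $\widehat Y^{cal}=\sum_{i\in S_r}\widehat w_iy_i/\pi_i$, where the adjustment factors $\widehat w_i=F(\xb_i^\top\widehat\lambdab)$ solve
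\begin{equation}\label{eq:cal}
\sum_{i\in S_r}\frac{\widehat w_i\xb_i}{\pi_i}={\bf X}.
\end{equation}
Here ${\bf X}=\sum_{i\in U}\xb_i$ at the population level and ${\bf X}=\sum_{i\in S}\xb_i/\pi_i$ at the sample level. Our results hold at both levels. If \eqref{eq:cal} has no solution, we set $\widehat w_i=1$.

The alternative to (M1) uses a known bounded calibration function $G$. We assume that $G$ is continuous and strictly increasing, with $G(\tau)=H-O(1/\tau)$ and $G(-\tau)=L+O(1/\tau)$ as $\tau\to+\infty$. The main example is the bounded logit function
\[
G(\tau)=\frac{L+He^\tau}{1+e^\tau},
\]
a standard way to avoid extreme weights (Deville and S\"arndal, 1992; Kott and Liao, 2012). The corresponding response probability is a logistic curve with floor $1/H$ and ceiling $1/L$. For a given $\rho>0$, the alternative model is
\begin{itemize}
\item[(M2)] $w_i=G(\xb_i^\top\mub)$ for some fixed $\mub$ with $\|\mub\|_1\le\rho$.
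\end{itemize}

To describe estimators that use more totals, suppose that the $\xb_i$ belong to a finite set $\mathcal X\subset\mathbb Q^v$. A \emph{list of length $m$} is a map $\zb:\mathcal X\to\mathbb Q^m$ whose first $v$ coordinates are $\xb$. The list depends neither on $N$ nor on the data. An estimator is \emph{based on $\zb$} if it is a function of $N$, $n$, the unordered records $(\xb_i,y_i,\pi_i)$ of the respondents, and the totals
\[
\sum_{i\in U}\zb(\xb_i)\qquad\text{and}\qquad\sum_{i\in S}\frac{\zb(\xb_i)}{\pi_i}.
\]
It need not be a weighting estimator. We call it \emph{$\eps$-protected} if, for every regular sequence with auxiliary vectors in $\mathcal X$,
\[
\frac{|\widehat Y-Y|}{N}=o_p(1)\ \text{ under (M1)},\qquad
\frac{|\widehat Y-Y|}{N}\le\eps+o_p(1)\ \text{ under (M2)}.
\]
For binary auxiliary variables, $\mathcal X=\{1\}\times\{-1,1\}^{v-1}$, let $m(\eps,v,\rho)$ be the length of the shortest list on which an $\eps$-protected estimator can be based.

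\begin{remark}
Every variable recorded with finitely many digits is rational-valued. Some such restriction is necessary: if the values of a function on $\mathcal X$ were linearly independent over $\mathbb Q$, its exact total would reveal the number of units in every cell.
\end{remark}

\section{Asymptotics I: Both Models Misspecified}\label{sec:bias}

\begin{result}\label{res:bias}
Consider a regular sequence with $L\le w_i\le H$ for all $i$. Equation~\eqref{eq:cal} has a solution with probability tending to one, and
\[
\frac{|\widehat Y^{cal}-Y|}{N}\le\eps^*+O_p(N^{-1/2}).
\]
There is such a sequence for which the left-hand side converges in probability to $\eps^*$.
\end{result}

Appendix A contains the proof. No response model or superpopulation model is assumed, and $p_i$ may depend on $y_i$. For instance, if the response probabilities lie between $0.4$ and $0.9$, then $\eps^*=0.2$.

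\begin{remark}
For $v=1$ and equal inclusion probabilities, $\widehat Y^{cal}/N$ is the respondent mean, and the constant $\eps^*$ follows from the bounds of Aronow and Lee (2013). The new part of Result~\ref{res:bias} is that the same constant holds for every $v$, although the fitted factors may lie far outside $[L,H]$. Calibration may increase the bias in a given population, but it does not increase the worst case.
\end{remark}

\begin{remark}
Since $\widehat Y^{cal}$ is consistent under (M1), it is $\eps^*$-protected. Hence $m(\eps,v,\rho)=v$ for all $\eps\ge\eps^*$.
\end{remark}

\section{Asymptotics II: The Number of Totals}\label{sec:totals}

\subsection{Lower Bound}

\begin{result}\label{res:lower}
There is an absolute constant $c>0$ with the following property. For every $0\le\eps<\eps^*$, there is $\rho_0=\rho_0(\eps,G)$ such that
\[
m(\eps,v,\rho)\ge v^{\,c\log\rho/\log\log\rho}\qquad\text{whenever }\rho_0\le\rho\le v.
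\]
\end{result}

The proof, in Appendix B, gives more. For each shorter list, it produces two sequences of populations, one satisfying (M1) and one satisfying (M2), with exactly the same totals. The design is simple random sampling without replacement, and $y_i$ is a binary function of $\xb_i$. Every estimator based on the list that is consistent for the first sequence converges, in the second, to a value more than $\eps$ away from the true mean.

For quantitative variables and totals of monomials, two nonconstant auxiliary variables already produce the same obstruction.

\begin{result}\label{res:moments}
Let $0\le\eps<\eps^*$ and $k\ge1$. There are $\rho>0$ and a finite set $\mathcal X$ of rational points $(1,a,b)$, with $|a|,|b|\le1$, such that no $\eps$-protected estimator can be based on the list $(a^jb^l)_{0\le j,l\le k}$.
\end{result}

This is also proved in Appendix B. If the coefficients in (M2) are unrestricted, moments of no fixed order lower the worst-case error below $\eps^*$.

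\subsection{Upper Bound}

Given a list $\zb$, let ${\bf Z}$ be its vector of totals at either level. We say that factors $\widetilde w_i$ \emph{fit} if
\[
\Big\|\sum_{i\in S_r}\frac{\widetilde w_i\zb(\xb_i)}{\pi_i}-{\bf Z}\Big\|\le N^{3/4}.
\]
Define $\widehat Y^{sel}$ as follows. If the factors from \eqref{eq:cal} do not fit, but $G(\xb_i^\top\widehat\mub)$ fit for some $\widehat\mub$ with $\|\widehat\mub\|_1\le\rho$, use the NWA estimator with the latter factors. Otherwise, use $\widehat Y^{cal}$.

\begin{result}\label{res:upper}
For every $\eps>0$, there is $C=C(\eps,G)$ with the following property. Let the auxiliary variables be binary, let $\rho\ge16$, and let $\zb$ consist of all products of at most $C\log\rho/\log\log\rho$ auxiliary variables. Then $\widehat Y^{sel}$ is $\eps$-protected. Consequently,
\[
m(\eps,v,\rho)\le v^{\,C\log\rho/\log\log\rho}.
\]
\end{result}

The proof is in Appendix C. Results~\ref{res:lower} and~\ref{res:upper} determine the order of $\log m(\eps,v,\rho)$ for each $0<\eps<\eps^*$, uniformly over $\rho_0\le\rho\le v$.

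\begin{remark}
The estimator $\widehat Y^{sel}$ remains doubly robust. Its factors do not depend on $y$, are uniformly $O_p(1)$, and reproduce the totals of $\xb$ up to $O_p(N^{3/4})$. It is therefore consistent, with no response model, if $y_i$ is linear in $\xb_i$ up to errors that, given $S$ and $S_r$, are centered and uncorrelated with bounded variance.
\end{remark}

\section{Discussion}\label{sec:discussion}

Each of (M1) and (M2) can be fitted from $v$ totals. Not knowing which of them holds is far more costly. With binary auxiliary variables and $\rho=v$, the calibration estimator studied by Hasler (2022) has, in the limit of large $v$, the smallest worst-case error under (M2) among estimators that are consistent under (M1) and use polynomially many totals. Any fixed improvement requires a quasi-polynomial number of totals, and margins attain the right order of the exponent.

The lower bounds are worst-case statements. They use steep response curves in (M2) and populations chosen after the list. They do not cover totals requested after the respondents have been seen. We have not optimized the constants, and $\rho_0$ is very large, so Result~\ref{res:lower} describes growth with $v$ and gives no useful number for a particular survey. The bound in Result~\ref{res:bias}, in contrast, holds for every $v$. We have not determined the order of $m(\eps,v,\rho)$ for $\eps=0$ or for unrestricted $\rho$.

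\appendix
\section*{Appendix}

We write $t_L$, $t_*$ and $t_H$ for the points at which $F$ equals $L$, $\sqrt{LH}$ and $H$. The letters $c$ and $C$ denote positive constants that may change from line to line.

\section{Proof of Result~\ref{res:bias}}

For a regular sequence and bounded constants $g_i$, Chebyshev's inequality gives
\begin{equation}\label{eq:ht}
\sum_{i\in S_r}\frac{w_ig_i}{\pi_i}=\sum_{i\in U}g_i+O_p(N^{1/2}),\qquad
\sum_{i\in S}\frac{g_i}{\pi_i}=\sum_{i\in U}g_i+O_p(N^{1/2}).
\end{equation}

\begin{lemma}\label{lem:exist}
For a regular sequence, \eqref{eq:cal} has, with probability tending to one, a solution $\widehat\lambdab=O_p(1)$. Under (M1), $\max_i|\widehat w_i-w_i|=O_p(N^{-1/2})$, so that $\widehat Y^{cal}$ is consistent.
\end{lemma}

\begin{proof}
We work in the column space of ${\bf T}$. By \eqref{eq:ht}, the vector ${\bf D}={\bf X}-\sum_{S_r}w_i\xb_i/\pi_i$ is $O_p(N^{1/2})$. By \eqref{eq:ht} and (R2), the eigenvalues of $\sum_{S_r}\xb_i\xb_i^\top/\pi_i$ exceed $cN$ with probability tending to one. Equation~\eqref{eq:cal} is the stationarity condition of the convex function
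\[
J(\lambdab)=\sum_{i\in S_r}\frac{e^{\xb_i^\top\lambdab}-(w_i-1)\xb_i^\top\lambdab}{\pi_i}-\lambdab^\top{\bf D}.
\]
By (R2), $e^t-(w_i-1)t\ge c|t|-C$. Since the $\xb_i$ are bounded, $|\xb_i^\top\lambdab|\ge c(\xb_i^\top\lambdab)^2/\|\lambdab\|$. Thus, with probability tending to one, $J(\lambdab)\ge cN\|\lambdab\|-CN$ for all $\lambdab$. As $J(0)=O(N)$, a minimizer exists and is bounded on this event.

Under (M1), on the same event, the mean value theorem gives
\[
cN\|\widehat\lambdab-\lambdab\|^2\le\sum_{i\in S_r}\frac{(\widehat w_i-w_i)\,\xb_i^\top(\widehat\lambdab-\lambdab)}{\pi_i}={\bf D}^\top(\widehat\lambdab-\lambdab).
\]
Hence $\widehat\lambdab-\lambdab=O_p(N^{-1/2})$. The remaining claims follow from this and \eqref{eq:ht}.
\end{proof}

\begin{lemma}\label{lem:suff}
Consider a regular sequence, vectors $\zb_i$ with first coordinate 1, and $\delta_N\ge N^{1/2}$. Suppose that the differences $\Delta_i=\widetilde w_i-w_i$ satisfy $\sum_{S_r}\Delta_i\zb_i/\pi_i=O_p(\delta_N)$ and
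\[
(\Delta_i)_+\le\eps w_i+\Delta_i\,\gammab^\top\zb_i\qquad(i\in S_r)
\]
for some $\gammab=O_p(1)$. Then $|\sum_{S_r}\widetilde w_iy_i/\pi_i-Y|\le\eps N+O_p(\delta_N)$.
\end{lemma}

\begin{proof}
Summing and using \eqref{eq:ht} gives $\sum_{S_r}(\Delta_i)_+/\pi_i\le\eps N+O_p(\delta_N)$. The negative parts obey the same bound, because $\sum_{S_r}\Delta_i/\pi_i=O_p(\delta_N)$. By (P2), so does $|\sum_{S_r}\Delta_iy_i/\pi_i|$. Now apply \eqref{eq:ht} with $g_i=y_i$.
\end{proof}

\begin{lemma}\label{lem:tangent}
There is an affine function $h$ such that, for all $t\in\mathbb R$ and $w\in[L,H]$,
\[
\{F(t)-w\}_+\le\eps^*w+h(t)\{F(t)-w\}.
\]
\end{lemma}

\begin{proof}
Define, for $t>t_L$ and $t<t_H$ respectively,
\begin{align*}
h_1(t)&=1-\frac{\eps^*L}{F(t)-L}=1-\eps^*L\sum_{j\ge0}(L-1)^je^{-(j+1)t},\\
h_2(t)&=\frac{\eps^*H}{H-F(t)}=\eps^*H\sum_{j\ge0}\frac{e^{jt}}{(H-1)^{j+1}}.
\end{align*}
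The series show that $h_1$ is concave and $h_2$ is convex. At $t_*$, both equal $\sqrt H/(\sqrt H+\sqrt L)$, and both have derivative $\eps^*F'(t_*)/(\sqrt H-\sqrt L)^2$. Let $h$ be their common tangent. If $F(t)>w$, then $h(t)\ge h_1(t)\ge1-\eps^*w/\{F(t)-w\}$. If $F(t)<w$, then $h(t)\le h_2(t)\le\eps^*w/\{w-F(t)\}$. Each gives the claim, which is trivial if $F(t)=w$.
\end{proof}

\begin{proof}[Proof of Result~\ref{res:bias}]
By Lemma~\ref{lem:exist}, $h(\xb_i^\top\widehat\lambdab)=\gammab^\top\xb_i$ with $\gammab=O_p(1)$. The bound follows from Lemmas~\ref{lem:suff} and~\ref{lem:tangent}, with $\zb_i=\xb_i$ and $\delta_N=N^{1/2}$.

For sharpness, take $v=1$ and simple random sampling without replacement. Let a limiting fraction $\sqrt L/(\sqrt H+\sqrt L)$ of the units have $(y_i,w_i)=(1,L)$, and let the others have $(y_i,w_i)=(0,H)$. The respondent mean converges to $\sqrt H/(\sqrt H+\sqrt L)$, so the error converges to $\eps^*$.
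\end{proof}

\section{Proofs of Results~\ref{res:lower} and~\ref{res:moments}}

We first show that an inequality like that of Lemma~\ref{lem:suff} is necessary for protection. We then rule it out for polynomials of low degree, and finally for arbitrary short lists. We use four published facts.

\begin{itemize}
\item[(F1)] (Passare and Rullg{\aa}rd, 2004.) The \emph{amoeba} of a nonzero polynomial $P(a,b)$ is the set of points $(\log|a|,\log|b|)$ with $a,b\in\mathbb C\setminus\{0\}$ and $P(a,b)=0$. Its area is at most $\pi^2$ times the area of the convex hull of the exponents of $P$.
\item[(F2)] (Forster, 2002.) Take a finite family of at least $m$ vectors $\zb\in\mathbb R^m$, any $m$ of which are linearly independent. There is an invertible matrix $A$ such that the average of $(A\zb)(A\zb)^\top/\|A\zb\|^2$ over the family is $m^{-1}{\bf I}_m$.
\item[(F3)] (Bonami's inequality; see O'Donnell, 2014, Chapter 9.) For a function $g$ of independent uniform signs, let $x_V=\prod_{j\in V}x_j$ and $\widehat g(V)=\E(gx_V)$. For $0\le\alpha\le1$, we have $\sum_V\alpha^{|V|}\widehat g(V)^2\le(\E|g|^{1+\alpha})^{2/(1+\alpha)}$.
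\item[(F4)] (Minsky and Papert, 1969.) For a group of independent uniform signs and a subset $V$ of the group, the conditional expectation of $x_V$ given the group mean is a polynomial of degree at most $|V|$ in that mean.
\end{itemize}

\begin{lemma}\label{lem:nec}
Suppose that an $\eps$-protected estimator can be based on $\zb$. Fix $\lambdab$ and $\mub$ with $\|\mub\|_1\le\rho$, and let $\Delta(\xb)=F(\xb^\top\lambdab)-G(\xb^\top\mub)$. Then some function $h=\gammab^\top\zb$ satisfies
\begin{equation}\label{eq:cert}
\Delta(\xb)_+\le\eps\,G(\xb^\top\mub)+h(\xb)\Delta(\xb)\qquad(\xb\in\mathcal X).
\end{equation}
\end{lemma}

\begin{proof}
Abbreviate $F(\xb^\top\lambdab)$ and $G(\xb^\top\mub)$ to $F$ and $G$. By Farkas' lemma, it suffices to show that $\sum_{\mathcal X}Q\Delta_+\le\eps$ for every $Q\ge0$ on $\mathcal X$ with $\sum Q\Delta\zb=0$ and $\sum QG=1$. Fix such a $Q$ and discard the cells where it vanishes. Since $\zb$ contains the constant, $QF$ and $QG$ are probability vectors.

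The space $\mathcal K=\{\nu:\sum_\xb\nu(\xb)\zb(\xb)=0\}$ contains $Q\Delta$. It is defined over $\mathbb Q$, so each of its points is within a bounded distance of one of its integer points. Choose integer vectors $\nu_1,\nu_2\in\mathcal K$ with
\[
\nu_1=-\pi^*NQ\Delta+O(1),\qquad\nu_2=-(1-\pi^*)NQ\Delta+O(1).
\]
Let $U$ have size $N$, cell counts $NQF+O(1)$, and response probabilities $1/F$. Obtain $U'$ by adding $\nu_1+\nu_2$ to the cell counts, and give it response probabilities $1/G$. It has cell counts $NQG+O(1)$ and the same totals of $\zb$ as $U$. In both populations, let $y_i$ be the indicator of $\Delta(\xb_i)>0$, and draw a simple random sample of size $n=\lfloor\pi^*N\rfloor$ without replacement. Both sequences are regular.

Consider the table that gives, for each cell, the numbers of respondents, sampled nonrespondents and nonsampled units. Up to $O(1)$, its mean in $U$ is
\[
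N\big(\pi^*Q,\ \pi^*Q(F-1),\ (1-\pi^*)QF\big),
\]
and its mean in $U'$ is the same with $G$ in place of $F$. Adding $(0,\nu_1,\nu_2)$ to a table carries the first mean to the second, up to $O(1)$. It leaves all data available to the estimator unchanged.

In either population, the probability of a table with sample size $n$ is a product of trinomial probabilities, one per cell, divided by $\Pr\{{\rm Bin}(N,\pi^*)=n\}$. By Stirling's formula, each trinomial probability is of exact order $N^{-1}$, uniformly over tables within $O(\sqrt N)$ of the mean. The table is farther than $K\sqrt N$ from its mean with probability at most $C/K^2$. Hence, for each $K$, all large $N$, and every event $\mathcal E$ determined by the data,
\[
{\Pr}_{U'}(\mathcal E)\le C_K{\Pr}_U(\mathcal E)+C/K^2.
\]
Consistency in $U$ therefore implies that $\widehat Y/N$ converges in probability to $\sum_{\Delta>0}QF$ in $U'$ as well. The mean of $y$ in $U'$ converges to $\sum_{\Delta>0}QG$. The difference is $\sum Q\Delta_+$, which must be at most $\eps$.
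\end{proof}

For odd $s$, let $\Gamma_s=\{-1,-1+2/s,\dots,1\}$. Note that $0\notin\Gamma_s$ and $\Gamma_s\subset\Gamma_{s^5}$. For $ab\ne0$, let $f(a,b)=-1$ if $a<0<b$, and $f(a,b)=1$ otherwise. We will apply Lemma~\ref{lem:nec} with
\begin{equation}\label{eq:index}
\xb^\top\lambdab=t_H+(t_H-t_*)a,\qquad\xb^\top\mub=s^7b,\qquad(a,b)\in\Gamma_s\times\Gamma_{s^5}.
\end{equation}

\begin{lemma}\label{lem:signs}
Let $0\le\eps<\eps^*$ and $\delta=1-\eps/\eps^*$. There are constants $C_1>0$ and $h_*$ such that, for large odd $s$, \eqref{eq:cert} and \eqref{eq:index} imply
\begin{equation}\label{eq:signs}
fh>-C_1s\ \text{ everywhere},\qquad f\cdot(h-h_*)>\delta/3\ \text{ where }a=-1.
\end{equation}
\end{lemma}

\begin{proof}
Since $|s^7b|\ge s^2$, we have $G=H+O(s^{-2})$ if $b>0$ and $G=L+O(s^{-2})$ if $b<0$. Also $F\ge\sqrt{LH}$, and $F-H$ has the sign of $a$ and modulus at least $c/s$. Thus $f\Delta\ge c/s$. Inequality~\eqref{eq:cert} gives $h\Delta\ge-\eps H$, which proves the first claim.

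Where $a=-1$, we have $F=\sqrt{LH}$, and \eqref{eq:cert} gives
\[
h\ge1-\frac{\eps L}{\sqrt{LH}-L}-o(1)\ \text{ if }b<0,\qquad
h\le\frac{\eps H}{H-\sqrt{LH}}+o(1)\ \text{ if }b>0.
\]
The first limit exceeds the second by exactly $\delta$. Take $h_*$ to be their midpoint.
\end{proof}

\begin{lemma}\label{lem:amoeba}
Let $s$ be odd and larger than an absolute constant, and let $1\le k\le\log s/(300\log\log s)$. Let $P(a,b)=\sum_{j=0}^kq_j(a)b^j$ be a real polynomial with $\deg q_j\le k$. If $fP\ge-1$ on $\Gamma_s\times\Gamma_s$, then
\[
\|q_j\|:=\max_{-1\le a\le1}|q_j(a)|\le s^{j+1}\qquad(0\le j\le k).
\]
\end{lemma}

\begin{proof}
Let $\sigma=\log s$ and $\phi(T)=\max_j(\log\|q_j\|+jT)$. It suffices to show that $\phi(-\sigma/4)\le\sigma$. Suppose otherwise. Scaling $P$ down preserves the hypothesis, so we may assume $\phi(-\sigma/4)=\sigma$. The function $\phi$ is nondecreasing with slope at most $k$, so $\phi(0)\le2k\sigma$.

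\emph{Step 1: truncation.} Divide $[-\sigma/4,0]$ into $\lceil\log_2(2k)\rceil$ intervals of equal length $2\ell$. For large $s$,
\begin{equation}\label{eq:ell}
\ell\ge\frac{\sigma}{16\log\sigma}>18k.
\end{equation}
On one of these intervals, say $[T,T+2\ell]$, the function $\phi$ at most doubles. Put $\Phi=\phi(T)\in[\sigma,2k\sigma]$, and let $P_1$ be the sum of the terms of $P$ with $j\le2\Phi/\ell$. For $-1\le a\le1$ and $|b|\le e^{T+\ell}$, the moduli of the omitted terms sum to at most $\sum_{j>2\Phi/\ell}e^{2\Phi-j\ell}\le2$. Hence $fP_1\ge-3$ at the grid points of this region. Also, an index $j_0$ attaining $\phi(T)$ is not omitted.

Let $W=\Phi/(8k)$ and $\mathcal R=[-W,0]\times[T,T+\ell]$. We have $W\le\sigma/4$, and both $W$ and $\ell$ tend to infinity with $s$. To $(\log r,\log r')\in\mathcal R$ we associate the four real points $(\pm r,\pm r')$.

\emph{Step 2: $|P_1|$ is large on most of $\mathcal R$.} Let $q(a)=\sum c_ia^i$ be nonzero and of degree at most $k$. We claim that, for $\log r$ outside a set of measure at most 1,
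\begin{equation}\label{eq:min}
\min_{|a|=r}|q(a)|\ge e^{-5k}\max_i|c_i|r^i.
\end{equation}
Write $q(a)=c'\prod(a-\omega)$. Then $\max_i|c_i|r^i\le2^k|c'|\prod\max(r,|\omega|)$, while for $|a|=r$,
\[
|a-\omega|\ge\max(r,|\omega|)\big(1-e^{-|\log r-\log|\omega||}\big).
\]
Since $\int_{\mathbb R}-\log(1-e^{-|t|})\,dt=\pi^2/3<4$, Markov's inequality shows that the product of the last factors is at least $e^{-4k}$ outside a set of measure at most 1. This proves \eqref{eq:min}.

Some coefficient of $q_{j_0}$ has modulus at least $e^{-k}\|q_{j_0}\|$. Apply \eqref{eq:min} to $q_{j_0}$, and then to the two polynomials $P_1(\pm r,\cdot)$. Outside a part of $\mathcal R$ of area at most $\ell+2W$, all four points satisfy
\[
|P_1(\pm r,\pm r')|\ge e^{\Phi-11k-kW}=e^{7\Phi/8-11k}>3.
\]

\emph{Step 3: signs between grid points.} Fix a quadrant, on which $P_2=fP_1+3$ is a polynomial. Take a point $(a,b)$ associated with $\mathcal R$ at which $P_2<0$. Round first $a$, then $b$, towards zero to $\Gamma_s$. We stay in the quadrant and end at a point where $P_2\ge0$. In one of the two moves, $P_2$ passes from negative to nonnegative. On the line of that move, $P_2$ is a nonzero polynomial with at most $k$ roots, and the move starts within $2/s$ of a root, on the side away from zero. By Fubini's theorem, such points $(a,b)$ have area at most $4k/s$. Since $|ab|\ge s^{-1/2}$, their image in $\mathcal R$ has area at most $4ks^{-1/2}$.

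The exceptional sets of Steps 2 and 3 have total area $o(W\ell)$. So on at least half of $\mathcal R$, the polynomial $P_1$ has the sign of $f$ at all four points. The product of its four values is then negative.

\emph{Step 4: the amoeba.} Every such point of $\mathcal R$ lies in the amoeba of $P_1$. Indeed, suppose that $P_1$ has no zero on the torus $|a|=r$, $|b|=r'$. By the argument principle, the number $\nu$ of zeros of $P_1(\cdot,b)$ in $|a|<r$ is the same for all $|b|=r'$. For $b=\pm r'$, the nonreal zeros come in conjugate pairs, so $P_1(r,b)P_1(-r,b)$ has sign $(-1)^\nu$. The product of the four values would be positive.

The exponents of $P_1$ lie in $[0,k]\times[0,2\Phi/\ell]$. By (F1),
\[
\frac{\Phi\ell}{16k}=\frac{W\ell}{2}\le\frac{2\pi^2k\Phi}{\ell}.
\]
Thus $\ell\le\sqrt{32}\,\pi k<18k$, which contradicts \eqref{eq:ell}.
\end{proof}

\begin{proof}[Proof of Result~\ref{res:moments}]
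Take $\mathcal X=\{1\}\times\Gamma_s\times\Gamma_{s^5}$ and $\rho=s^7$, with $s$ odd and large. If an $\eps$-protected estimator exists, Lemmas~\ref{lem:nec} and~\ref{lem:signs} give a polynomial $h(a,b)$, of degree at most $k$ in each variable, that satisfies \eqref{eq:signs}. Lemma~\ref{lem:amoeba}, applied to $h/(C_1s)$, yields
\[
|h(-1,s^{-5})-h(-1,-s^{-5})|\le2C_1s\sum_{j\ge1}s^{1-4j}\le4C_1s^{-2}.
\]
By \eqref{eq:signs}, the left-hand side exceeds $2\delta/3$. This is impossible for large $s$.
\end{proof}

\begin{proof}[Proof of Result~\ref{res:lower}]
Terms $o(1)$ refer to $\rho\to\infty$, uniformly in $v\ge\rho$. Let $s$ be the largest odd integer not exceeding $\rho^{1/20}$, and let $k=\lfloor\log s/(300\log\log s)\rfloor\ge1$. Since $k$ is of order $\log\rho/\log\log\rho$, it suffices to rule out lists of length $m\le v^{k/20}$. Suppose that an $\eps$-protected estimator is based on such a list. For large $\rho$, we have $1\le\log m\le(\log v)^2$ and $m\le|\mathcal X|$.

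\emph{Step 1: a family of models.} Let $d=s+s^5$, and form $d$ disjoint blocks of $B=\lfloor(v-1)/d\rfloor$ nonconstant auxiliary variables. Then $d/B\le v^{-2/5}$ for large $\rho$. A \emph{selection} $I$ takes one variable from each block. Let $a$ be the mean of the first $s$ selected variables and $b$ the mean of the other $s^5$. Define $\lambdab$ and $\mub$ by \eqref{eq:index}, so that $\|\mub\|_1=s^7\le\rho$. By Lemmas~\ref{lem:nec} and~\ref{lem:signs}, each selection has a function $h_I=\gammab_I^\top\zb$ satisfying \eqref{eq:signs}.

These are finitely many strict inequalities. They survive a small perturbation of the last $m-1$ coordinates of the vectors $\zb(\xb)$. We may therefore assume that any $m$ of these vectors are linearly independent.

\emph{Step 2: normalization.} Let $\xb$ be uniform on $\mathcal X$. Take $A$ from (F2), and put $\kappa=1/\|A\zb\|$ and $\zeta=\kappa A\zb$. Rescale $A$ so that $\E\kappa=1$. Any function $g=\kappa\gammab^\top\zb$ can be written as $\theta^\top\zeta$. Since $\|\zeta\|=1$, we have $\|\theta\|^2/m=\E g^2\le\|\theta\|\,\E|g|$, so
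\begin{equation}\label{eq:flat}
\max|g|\le\|\theta\|\le m\,\E|g|.
\end{equation}
The list contains the constant, so this applies to $g=\kappa$ and gives $\kappa\le m$. Fact (F3) with $\alpha=1/\log m$, and Parseval's identity, now give
\[
\sum_{|V|=j}\widehat\kappa(V)^2\le e^2(\log m)^j\le e^2(\log v)^{2j},\qquad
\sum_{|V|=j}\|\widehat\zeta(V)\|^2\le1.
\]

\emph{Step 3: choice of a selection.} Choose $I$ uniformly at random. It has at most $d^j$ subsets of size $j$, and it contains a given set of size $j$ with probability at most $B^{-j}$. By the Cauchy--Schwarz inequality, for any scalar or vector function $g$,
\[
\E_I\sum_{V\subset I,\,|V|=j}\|\widehat g(V)\|\le v^{-j/5}\Big(\sum_{|V|=j}\|\widehat g(V)\|^2\Big)^{1/2}.
\]
Summing over $j$ and using Markov's inequality twice, we find a selection $I$ with
\[
\sum_{V\subset I,\,|V|>k}\|\widehat\zeta(V)\|\le6v^{-(k+1)/5},\qquad
\sum_{\emptyset\ne V\subset I}|\widehat\kappa(V)|\le6e\,v^{-1/5}\log v.
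\]
Fix it and write $h=h_I$. For any $g$, we have $\E(g\mid a,b)=\sum_{V\subset I}\widehat g(V)\E(x_V\mid a,b)$. Each $\E(x_V\mid a,b)$ is bounded by 1 and, by (F4), is a polynomial of degree at most $|V|$. It follows that $\E(\kappa\mid a,b)=1+o(1)$ uniformly on $\Gamma_s\times\Gamma_{s^5}$. By \eqref{eq:flat}, the function $\Psi(a,b)=\E(\kappa h\mid a,b)$ is uniformly within
\[
e_0=6v^{-(k+1)/5}\,m\,\E|\kappa h|
\]
of a polynomial $P=\sum_jq_j(a)b^j$ of degree at most $k$ on this grid.

\emph{Step 4: contradiction.} Put $\Theta=2C_1s+e_0$. By \eqref{eq:signs}, $f\Psi\ge-2C_1s$, so $fP\ge-\Theta$. Lemma~\ref{lem:amoeba} gives $\|q_j\|\le\Theta s^{j+1}$. Also $|h|\le fh+2C_1s$, so
\[
\E|\kappa h|\le\max|\Psi|+2C_1s\le2\Theta s^{k+1}+\Theta\le3\Theta s^{k+1}.
\]
Using $m\le v^{k/20}$ and $s\le v^{1/20}$, we obtain $e_0\le18\Theta v^{-(2k+3)/20}\le18\Theta v^{-1/4}$. Hence $\Theta\le3C_1s$ and $e_0=o(1)$. Therefore
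\[
|\Psi(-1,-s^{-5})-\Psi(-1,s^{-5})|\le2e_0+2\Theta\sum_{j\ge1}s^{1-4j}=o(1).
\]
But \eqref{eq:signs} and $\E(\kappa\mid a,b)=1+o(1)$ show that this difference is at least $2\delta/3-o(1)$.
\end{proof}

\section{Proof of Result~\ref{res:upper}}

We construct a polynomial to play the role of $h$ in Lemma~\ref{lem:tangent}, with $\eps$ in place of $\eps^*$. Let $\xi$ be the affine function of $t$ that equals $-1$ at $t_L$ and $1$ at $t_H$. The difference $F(t)-G(\tau)$ has the sign of $\xi$ if $|\xi|\ge1$. For fixed $|\xi|<1$, it has the sign of $-\tau$ when $|\tau|$ is large. The next lemma gives a polynomial that nearly follows this pattern.

\begin{lemma}\label{lem:chain}
For every large integer $k$, there is a polynomial $\Omega(\xi,\tau)$ of degree at most $13k+1$ such that, for $|\tau|\le k^k$,
\begin{align}
-\sgn(\tau)\,\Omega\ge-1\ \text{ and }\ |\Omega|\le\{(1-\xi^2)(1+|\tau|)\}^k&\qquad\text{if }|\xi|\le1,\label{eq:in}\\
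\sgn(\xi)\,\Omega\ge e^{-10k}(\xi^2-1)^{6k}\tau^2-\xi^{12k}&\qquad\text{if }|\xi|\ge1.\label{eq:out}
\end{align}
\end{lemma}

\begin{proof}
For $1\le j\le k$, let $\Pi_j(u)=\prod_{l=1}^k(u+e^{-lj/k})^2$. For $0<u\le1$, comparing factor by factor gives
\begin{gather*}
\Pi_j(u)^2\le\Pi_{j-1}(u)\Pi_{j+1}(u),\qquad\Pi_{j+1}(u)\le\Pi_j(u)\le e^{k+1}\Pi_{j+1}(u),\\
u^{2k}\le\Pi_j(u)\le4^k,\qquad\Pi_j(-u)\le\Pi_j(u).
\end{gather*}
If $e^{-j}\le u\le1$, at least $\lfloor k/j\rfloor$ of the points $lj/k$ are within distance 1 of $-\log u$. Each contributes at most $\tanh^2(1/2)<1/4$ to $\Pi_j(-u)/\Pi_j(u)$. Thus
\begin{equation}\label{eq:newman}
\Pi_j(-u)\le4^{-\lfloor k/j\rfloor}\Pi_j(u)\qquad(e^{-j}\le u\le1).
\end{equation}

Define $r_1=c_1=1$, $r_j=4^{\lfloor k/j\rfloor}r_{j-1}$ and $c_{j+1}=c_j/r_j$. Then $c_2=1$, $c_j\le1$, and
\[
c_j^2=4^{\lfloor k/j\rfloor}c_{j-1}c_{j+1},\qquad c_jr_j^j\le4^{k(j-1)},
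\]
the latter by induction. Since $\log r_{k-1}=(\log4)\,k\log k-O(k)$, we have $r_{k-1}\ge4k^k$ for large $k$.

Now let $0<|u|\le1$, $|\tau|\le k^k$ and $T_j=c_j\Pi_j((-1)^ju)|\tau|^j$. Call $j$ \emph{good} if $(-1)^ju>0$ and \emph{bad} otherwise. The neighbors of a bad index are good. For a bad $j$, there are three cases.
\begin{enumerate}
\item If $2\le j\le k-1$ and $|u|\ge e^{-j}$, then \eqref{eq:newman} gives $T_j^2\le4^{-\lfloor k/j\rfloor}T_{j-1}T_{j+1}$. Hence $T_j\le(T_{j-1}+T_{j+1})/4$.
\item If $j=k$, then $T_k\le|\tau|\,T_{k-1}/r_{k-1}\le T_{k-1}/4$.
\item Otherwise, $j<k$, and either $j=1$ or $|u|<e^{-j}$. If $T_j>T_{j+1}/4$, then $|\tau|<4r_je^{k+1}$, so that
\[
T_j\le4^kc_j(4r_je^{k+1})^j\le(4e)^{(k+1)j}\le e^{4kj}\le(e/|u|)^{4k}.
\]
\end{enumerate}
Adding these bounds gives
\begin{equation}\label{eq:bad}
\sum_{j\text{ bad}}T_j\le\frac12\sum_{j\text{ good}}T_j+k\,(e/|u|)^{4k}.
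\end{equation}

Put $u=(\xi^2-1)/(\xi^2+1)$. Let $s_j=-1$ for odd $j$ and $s_j=\xi$ for even $j$, and define
\[
\Omega=\frac1k\Big(\frac ue\Big)^{4k}\Big(\frac{1+\xi^2}{2}\Big)^{6k}\sum_{j=1}^ks_jc_j\Pi_j\big((-1)^ju\big)\tau^j.
\]
The denominators cancel, so $\Omega$ is a polynomial of degree at most $13k+1$. It vanishes at $\xi=\pm1$, where both claims hold.

If $|\xi|<1$, the good indices are odd, and their terms in the sum equal $-\sgn(\tau)T_j$. The bad terms have modulus at most $T_j$. So \eqref{eq:bad} gives the first part of \eqref{eq:in}. The second follows from $T_j\le4^k(1+|\tau|)^k$ and $|u|\le1-\xi^2$.

If $|\xi|>1$, the good indices are even, their terms equal $\xi T_j$, and the bad terms have modulus $T_j$. By \eqref{eq:bad}, $\sgn(\xi)$ times the sum is at least $T_2/2-k(e/u)^{4k}$. Since $T_2\ge u^{2k}\tau^2$ and $2k\,e^{4k}2^{6k}\le e^{10k}$, this gives \eqref{eq:out}.
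\end{proof}

\begin{lemma}\label{lem:poly}
Let $\eps>0$ and $\Delta=F(t)-G(\tau)$. For every large $k$, there is a polynomial $h(t,\tau)$ of degree at most $C(\eps,G)\,k$ such that $\Delta_+\le\eps+h\Delta$ for all $t\in\mathbb R$ and $|\tau|\le k^k$.
\end{lemma}

\begin{proof}
Let $\eta=\min\{1,\eps/(5H)\}$. For $|\xi|<1$, let $\vartheta(\xi)=G^{-1}(F(t))$, so that $\Delta$ has the sign of $\vartheta(\xi)-\tau$. There is $C_G\ge1$ such that
\begin{equation}\label{eq:sliver}
|\xi|<1\ \text{ and }\ \tau\Delta\ge0\quad\Longrightarrow\quad(1-\xi^2)(1+|\tau|)\le C_G.
\end{equation}
Indeed, for $\tau>0$ the hypothesis gives $1-\xi\le C\{H-F(t)\}\le C\{H-G(\tau)\}\le C/(1+\tau)$, and the case $\tau<0$ is symmetric. Taking $\tau=\vartheta(\xi)$ shows that $(1-\xi^2)^2\vartheta(\xi)$ extends continuously to $[-1,1]$.

We now make several choices that do not depend on $k$. For $|\xi|<1$,
\[
\Delta_+-\Delta\,\frac{1+\xi}2\le\max\Big[\{F(t)-L\}\frac{1-\xi}2,\ \{H-F(t)\}\frac{1+\xi}2\Big].
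\]
Choose $\xi_0\in(0,1)$ so that the right-hand side is at most $\eta$ for $\xi_0\le|\xi|<1$, and an integer $r$ with $\xi_0^{2r}\le1/2$. By uniform continuity, choose $\eta'>0$ so that $|G(\tau)-G(\tau')|\le\eta$ whenever $|\tau-\tau'|\le\eta'$. Let $K=2/\{\eta'(1-\xi_0^2)^2\}$, and choose a polynomial $q$ within $\eta$ of $K(1-\xi^2)^2\vartheta(\xi)$ on $(-1,1)$.

With $\psi=1-\xi^{2r}$, let
\[
\Lambda(\xi)=\sum_{j=4k}^{8k}\binom{8k}{j}\psi^j(1-\psi)^{8k-j}.
\]
On $[-1,1]$, this is a binomial tail probability, and it is at least $1/2$ for $|\xi|\le\xi_0$. For $|\xi|\ge1$, we have $|\psi|\le1-\psi=\xi^{2r}$, so
\begin{equation}\label{eq:Lambda}
|\Lambda|\le2^{8k}|\psi|^{4k}\xi^{8rk}\le(\xi^2-1)^{4k}|2\xi|^{Ck}.
\end{equation}
For an integer $D\ge6$ chosen below, set
\[
h=\frac{1+\xi}2+\Lambda(\xi)\{q(\xi)-K(1-\xi^2)^2\tau\}+\eta\,C_G^{-k}\,\Omega(\xi,\tau)+2\eta\,\xi^{2Dk+1}.
\]

\emph{The region $|\xi|<1$.} Here $|\Delta|\le H$. Consider
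\[
\Delta_+-\Delta\,\frac{1+\xi}2-\Lambda K(1-\xi^2)^2\,\Delta\,\{\vartheta(\xi)-\tau\}.
\]
The first two terms together are at most $|\Delta|$, and the last subtracted term is nonnegative. So the expression is at most $\eta$ if $|\xi|\ge\xi_0$ or $|\Delta|\le\eta$. In the remaining case, $|\vartheta(\xi)-\tau|>\eta'$, the subtracted term is at least $|\Delta|$, and the expression is at most 0.

To pass from this expression to $\Delta_+-h\Delta$, we add three errors. The approximation by $q$ adds at most $H\eta$. The last term of $h$ adds at most $2H\eta$. The term in $\Omega$ adds at most $H\eta$, by the first part of \eqref{eq:in} if $\tau\Delta<0$, and by the second part and \eqref{eq:sliver} otherwise. Hence $\Delta_+-h\Delta\le5H\eta\le\eps$.

\emph{The region $|\xi|\ge1$.} Let $g$ be the sum of the two middle terms of $h$. It vanishes at $\xi=\pm1$. For $|\xi|>1$, use \eqref{eq:out}, minimize the resulting quadratic in $|\tau|$, and apply \eqref{eq:Lambda}. This gives
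\begin{align*}
\sgn(\xi)\,g&\ge-|\Lambda q|-\frac{\Lambda^2K^2(\xi^2-1)^4\,C_G^k\,e^{10k}}{4\eta\,(\xi^2-1)^{6k}}-\eta\,\xi^{12k}\\
&\ge-\{(\xi^2-1)^2|2\xi|^{C}\}^k-\eta\,\xi^{12k},
\end{align*}
with $C$ independent of $k$. Choose $D\ge6$ so that $(\xi^2-1)^2|2\xi|^C\le\eta\,\xi^{2D}$ for all $|\xi|\ge1$. This is possible because the left-hand side is below $\eta$ near $|\xi|=1$ and grows polynomially. Then $\sgn(\xi)(g+2\eta\,\xi^{2Dk+1})\ge0$. Consequently $h\ge1$ for $\xi\ge1$, where $\Delta>0$, and $h\le0$ for $\xi\le-1$, where $\Delta<0$. In both cases $\Delta_+\le h\Delta$.

Since $r$, $q$ and $D$ do not depend on $k$, the degree of $h$ is $O(k)$.
\end{proof}

\begin{proof}[Proof of Result~\ref{res:upper}]
Take the smallest $k$ for which Lemma~\ref{lem:poly} applies and $k^k\ge\rho$. Then $k=O(\log\rho/\log\log\rho)$. Choose $C$ so that the list contains all products of at most $\deg h$ auxiliary variables. There are at most $v^j$ products of at most $j$ variables, which gives the bound on the length.

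Under (M1), Lemma~\ref{lem:exist} and \eqref{eq:ht} show that the logistic factors fit with probability tending to one. Hence $\widehat Y^{sel}$ is consistent.

Under (M2), the true factors fit with probability tending to one, and therefore so do the selected factors $\widetilde w_i$. By \eqref{eq:ht},
\begin{equation}\label{eq:fit}
\sum_{i\in S_r}\frac{(\widetilde w_i-w_i)\zb(\xb_i)}{\pi_i}=O_p(N^{3/4}).
\end{equation}
Consider first the event that the logistic factors are selected. We have $|\xb^\top\mub|\le k^k$ and $h(\xb^\top\widehat\lambdab,\xb^\top\mub)=\gammab^\top\zb(\xb)$, with $\gammab=O_p(1)$ by Lemma~\ref{lem:exist}. Since $w_i\ge1$, Lemmas~\ref{lem:suff} and~\ref{lem:poly} bound the error on this event by $\eps N+O_p(N^{3/4})$.

On the other event, $\widetilde w_i=G(\xb_i^\top\widehat\mub)$. Since $G$ is increasing and uniformly continuous, for every $\eta>0$ there is $\eta'>0$ such that
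\[
|\widetilde w_i-w_i|\le\eta+(\widetilde w_i-w_i)\,\xb_i^\top(\widehat\mub-\mub)/\eta'.
\]
Summing, and using only the first $v$ coordinates of \eqref{eq:fit}, gives $\sum_{S_r}|\widetilde w_i-w_i|/\pi_i\le C\eta N+O_p(N^{3/4})$. As $\eta$ is arbitrary, the error on this event is $o_p(N)$.
\end{proof}

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=1pt}
\item Aronow, P. M. and Lee, D. K. K. (2013). Interval estimation of population means under unknown but bounded probabilities of sample selection. \emph{Biometrika} 100, 235--240.
\item Beigel, R., Reingold, N. and Spielman, D. (1995). PP is closed under intersection. \emph{Journal of Computer and System Sciences} 50, 191--202.
\item Ben-Michael, E., Feller, A. and Hartman, E. (2021). Multilevel calibration weighting for survey data. arXiv:2102.09052.
\item B\"ucker, M. (2026). Sharp bounds for a mean under bounded response-probability ratios. arXiv:2612.08073.
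\item Bun, M. and Juvekar, M. (2026). UPP$^{\rm cc}$ is not closed under intersection. arXiv:2610.37634.
\item Bun, M., Mande, N. S. and Thaler, J. (2019). Sign-rank can increase under intersection. arXiv:1903.00544.
\item Chang, T. and Kott, P. S. (2008). Using calibration weighting to adjust for nonresponse under a plausible model. \emph{Biometrika} 95, 555--571.
\item Deville, J.-C. and S\"arndal, C.-E. (1992). Calibration estimators in survey sampling. \emph{Journal of the American Statistical Association} 87, 376--382.
\item Folsom, R. E. (1991). Exponential and logistic weight adjustments for sampling and nonresponse error reduction. \emph{Proceedings of the Social Statistics Section, American Statistical Association}, 197--202.
\item Forster, J. (2002). A linear lower bound on the unbounded error probabilistic communication complexity. \emph{Journal of Computer and System Sciences} 65, 612--625.
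\item Han, P. and Wang, L. (2013). Estimation with missing data: beyond double robustness. \emph{Biometrika} 100, 417--430.
\item Hasler, C. (2022). Inference from sampling with response probabilities estimated via calibration. arXiv preprint.
\item Haziza, D. and Lesage, \'E. (2016). A discussion of weighting procedures for unit nonresponse. \emph{Journal of Official Statistics} 32, 129--145.
\item Kott, P. S. and Liao, D. (2012). Providing double protection for unit nonresponse with a nonlinear calibration-weighting routine. \emph{Survey Research Methods} 6, 105--111.
\item Lundstr\"om, S. and S\"arndal, C.-E. (1999). Calibration as a standard method for treatment of nonresponse. \emph{Journal of Official Statistics} 15, 305--327.
\item Minsky, M. and Papert, S. (1969). \emph{Perceptrons}. MIT Press.
\item Newman, D. J. (1964). Rational approximation to $|x|$. \emph{Michigan Mathematical Journal} 11, 11--14.
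\item O'Donnell, R. (2014). \emph{Analysis of Boolean Functions}. Cambridge University Press.
\item Passare, M. and Rullg{\aa}rd, H. (2004). Amoebas, Monge--Amp\`ere measures, and triangulations of the Newton polytope. \emph{Duke Mathematical Journal} 121, 481--507.
\item Razborov, A. A. and Sherstov, A. A. (2010). The sign-rank of AC$^0$. \emph{SIAM Journal on Computing} 39, 1833--1855.
\item Tan, Z. (2020). Regularized calibrated estimation of propensity scores with model misspecification and high-dimensional data. \emph{Biometrika} 107, 137--158.
\item Zhao, Q. and Percival, D. (2017). Entropy balancing is doubly robust. \emph{Journal of Causal Inference} 5, 20160010.
\end{list}

\end{document}
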